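# Learning without Recall when a Curator Chooses the Neighbor

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a network of $n$ memoryless agents, each of whom is shown the latest message of one neighbor and combines it with a new private signal. In directed circles and rooted trees there is only one neighbor to show, and Bayes' rule is known to learn exponentially fast. We ask what can be learned on other networks, by any rule whatever, if the neighbor is chosen by a curator who watches the signals but cannot alter a message. Call an agent of a strongly connected network a *gatekeeper* if she is alone in her cyclic class. If the log-likelihood ratios of the other agents are at most $1/(16n)$, then the curator can forge all of their signals: up to a factor that stays bounded in time, everything an agent can know is distributed as if those signals came from a state of the curator's choosing. The order $1/n$ is best possible. In this regime learning can be guaranteed exactly when the gatekeepers identify the state, and it is optimal to ignore everybody else. For signals of arbitrary strength, we find the best error exponent that can be guaranteed on all networks that look the same from upstream. For identical agents with Chernoff information $C$ and at most $d$ neighbors it is $\max\{C-\log d,0\}$, and when $C<\log d$ there is a finite network on which no rule learns.

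## I. Introduction & Background

Suppose that a group of agents receive repeated private signals about an unknown state and keep no record of the past. Rahimian and Jadbabaie [1] proposed that such an agent take the belief of a neighbor as her prior and apply Bayes' rule to her newest signal. They treated networks in which nobody has two neighbors. Every such connected network is a tree hanging from a root circle of some length $l$, and all agents learn at $1/l$ times the rate of an observer of the whole circle. When an agent has several neighbors, one of them must be selected. In practice this is often done by a feed or an editor who knows what the neighbors have seen. Such a *curator* passes on only authentic messages of honest agents. Which of the agents' information can be protected from her?

The closest works assume that the selection is independent of the data. Rahimian, Shahrampour and Jadbabaie [2] select a random neighbor and prove learning on every strongly connected network whose agents jointly identify the state. İnan, Kayaalp, Telatar and Sayed [3] extend this rule and compute its large deviations. Work on attacks against social learning, such as [4], [5], lets some agents send false messages or use false likelihoods. The effect of reporting selected observations from a single sample is studied in [6]. To our knowledge, the limits that selection alone imposes on *all* memoryless rules have not been determined.

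We determine them in two settings. For weak signals, Theorem 1 and its corollaries give the answer on every network. Only agents who are alone in their cyclic class can be protected, and the directed circle is the only strongly connected network in which this includes everyone. For arbitrary signals, Theorem 2 shows that no rule improves on the worst-case guarantee of the rule of [1] over networks that look the same from upstream. That guarantee is the routine first-moment bound for branching random walks [7], and the contribution is the converse. The difficulty in both theorems is that the forgery must be exact, because a fixed discrepancy in every period could accumulate and reveal the state. Our constructions borrow rejection sampling, maximal coupling, selection in proportion to likelihood [9], and the decomposition of a tree along a spine [8].

Section II describes the model, and Section III analyzes a single choice by the curator. Weak signals are treated in Section IV and signals of arbitrary strength in Section V. Section VI concludes.

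## II. THE MODEL

*Notation:* We write $[n]=\{1,\ldots,n\}$, and $\rho(\cdot)$ is the spectral radius. The *overlap* of two probability mass functions is $\sum_x\min\{\varphi(x),\psi(x)\}$. It does not decrease when the same function is applied to both random variables.

The network is a digraph $\mathcal G=([n],\mathcal E)$. The neighbors of $i$ form the set $\mathcal N(i)=\{j:(j,i)\in\mathcal E\}$, and $A_{ij}=1$ if $j\in\mathcal N(i)$, with $A_{ij}=0$ otherwise. Self-loops are allowed. An agent with no neighbors is given a self-loop, in keeping with [1]. A *backward walk* repeatedly steps from an agent to one of her neighbors.

### A. Signals

The state is drawn from a finite set $\Theta$, with $|\Theta|\geqslant2$, according to a positive prior $\nu$. At each time $t\geqslant0$, agent $i$ observes a signal $\mathbf s_{i,t}$ from a finite set. Given the state $\theta$, all signals are independent, and $\mathbf s_{i,t}$ has the positive mass function $\ell_i(\cdot\mid\theta)$.

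### B. Beliefs and Curators

At each time $t\geqslant1$, a *curator* chooses a neighbor $\boldsymbol\sigma_{i,t}\in\mathcal N(i)$ for every agent $i$. She may use the state, the signals up to time $t-1$, and private randomization. She is *blind* if her choices are independent of the state and the signals.

Under a *rule*, agent $i$ forms her message at time $t$ from $\boldsymbol\sigma_{i,t}$, from that neighbor's message at time $t-1$, and from $\mathbf s_{i,t}$. At time $0$ she uses only her signal. Her guess of the state is a function of her message. Messages are unrestricted, and the maps may depend on $i$ and $t$. In our impossibility results they may also be tailored to the curator's strategy. The agent *learns* if the probability of a wrong guess tends to zero.

In the rule of [1] the messages are beliefs, the guess is a most probable state, and

$$\boldsymbol\mu_{i,t}(\theta)\propto\boldsymbol\mu_{\boldsymbol\sigma_{i,t},t-1}(\theta)\,\ell_i(\mathbf s_{i,t}\mid\theta),\qquad \boldsymbol\mu_{i,0}(\theta)\propto\nu(\theta)\,\ell_i(\mathbf s_{i,0}\mid\theta).\tag{1}$$

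Tracing the curator's choices back from agent $i$ at time $t$ gives a backward walk that ends at time $0$. The *lineage* $\boldsymbol\Lambda_{i,t}$ lists the $t+1$ agents on this walk and their signals at the corresponding times. Under any rule, the guess is a function of the lineage. In particular, if the laws of $\boldsymbol\Lambda_{i,t}$ in two states have overlap $\omega$, then every rule errs with probability at least $\omega\min_\theta\nu(\theta)$.

## III. THE CASE OF A SINGLE CHOICE

### A. Choosing between Two Strings

Let $\mathbf x$ and $\mathbf y$ be independent, with positive mass functions $u(x)M(x)$ and $v(y)M'(y)$, where $M$ and $M'$ are reference mass functions. We call $u$ and $v$ their *densities*. Suppose that

$$0\leqslant 1-\frac1{2u(x)}\leqslant v(y)\quad\text{for all }x,y.\tag{2}$$

Having seen $(x,y)$, the curator decides to *stay* with probability $\bigl(1-\frac1{2u(x)}\bigr)/v(y)$, and otherwise to *switch*. Then

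$$\mathbb P\{\mathbf x=x,\ \mathbf y=y,\ \text{stay}\}=\bigl(u(x)-\tfrac12\bigr)M(x)M'(y).$$

Summing over $x$ or $y$, and subtracting from the unconditional laws, gives the following.

**Lemma 1.** *Under (2), the decision is a fair coin. Given "stay", $\mathbf x$ and $\mathbf y$ are independent with densities $2u-1$ and $1$. Given "switch", their marginal densities are $1$ and $2v-1$.*

### B. Choosing among Many Strings

Let $\mathbf x_1,\ldots,\mathbf x_m$ be independent samples from $\varphi$ in one state and from $\psi$ in another. Suppose that $\varphi,\psi\geqslant a>0$ on a common finite set, that their overlap is $\omega$, and that $f:=(1-\omega)^{m-1}<a$.

In the first state, flag each of the samples $2,\ldots,m$ independently, with probability $\min\{\varphi(x),\psi(x)\}/\varphi(x)$ when its value is $x$. Accept the first sample with probability $(a/\varphi(x)-f)/(1-f)\in(0,1]$ when its value is $x$. Elect $\mathbf j=1$ if that sample is accepted or if nothing is flagged. Otherwise elect the first flagged index. In the second state do the same with $\varphi$ and $\psi$ exchanged.

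Nothing is flagged with probability $f$, so $\mathbb P\{\mathbf j=1,\mathbf x_1=x\}=a$ in both states. Given $\mathbf j\neq1$, the law of $(\mathbf j,\mathbf x_{\mathbf j})$ depends only on $\min\{\varphi,\psi\}$. Hence we have:

**Lemma 2.** *If $(1-\omega)^{m-1}<a$, then the curator can elect an index so that $(\mathbf j,\mathbf x_{\mathbf j})$ has the same law in both states, and so that $\mathbf j=1$ has positive probability whatever the sample values.*

## IV. WEAK SIGNALS AND GATEKEEPERS

Until Subsection IV-C, let $\mathcal G$ be strongly connected. Its *period* $p$ is the greatest common divisor of its cycle lengths. The agents split into *cyclic classes* $\mathcal V_0,\ldots,\mathcal V_{p-1}$, indexed modulo $p$, with every edge leading from one class to the next. By Wielandt's bound in its periodic form [10], for $k\geqslant n^2$ there is a walk of length $k$ from every agent of $\mathcal V_j$ to every agent of $\mathcal V_{j+k}$.

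A *gatekeeper* is an agent who is alone in her class, and $\Gamma$ is the set of gatekeepers. We assume that

$$\left|\log\frac{\ell_i(s\mid\theta)}{\ell_i(s\mid\theta')}\right|\leqslant\varepsilon\leqslant\frac1{16n}\quad\text{for all }i\notin\Gamma\text{ and all }s,\theta,\theta'.\tag{3}$$

Fix a state $\theta^\circ$ that the curator wishes to imitate, and let $\theta$ be the true state. The *reference law* of a signal of agent $i$ is $\ell_i(\cdot\mid\theta)$ if $i\in\Gamma$, and $\ell_i(\cdot\mid\theta^\circ)$ otherwise. Densities of strings of signals are taken with respect to the product of the reference laws. By (3), a string of $k$ signals that the curator has not examined has density in $[e^{-k\varepsilon},e^{k\varepsilon}]$. For $k\leqslant n$ this interval lies in $[15/16,16/15]$.

We work in the space-time graph, whose *nodes* are the pairs $(i,t)$, with an arc from $(j,t-1)$ to $(i,t)$ whenever $j\in\mathcal N(i)$. It splits into $p$ disjoint *phases*, which the curator handles separately. The *layer* of a phase at time $t$ is one cyclic class, and every node has a successor.

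Our aim is a curator whose choices are determined by a sequence of decisions, such that, with $B=2e^{n^2\varepsilon}$:

> (F) The decisions are independent fair coins. Given the decisions made by time $t$, the signals of every lineage at time $t$ have density in $[1/B,B]$.

### A. Networks with Gatekeepers

Suppose that $\Gamma\neq\varnothing$, and call a node a *gate* if it is alone in its layer. Every lineage passes through all earlier gates of its phase.

Consider two consecutive gates that are not adjacent. Every node between them lies on a path from the first to the second, and every layer between them has at least two nodes. So no single node separates the gates. By Menger's theorem [11], two internally disjoint paths join them.

The curator shows each interior node of these paths its predecessor on the path. Let $\mathbf x$ and $\mathbf y$ be the strings of interior signals. Each has fewer than $n$ entries, so (2) holds. At the second gate she applies Lemma 1, and shows the path carrying $\mathbf x$ on "switch" and the path carrying $\mathbf y$ on "stay". Given either decision, the string shown has density $1$. All remaining nodes are shown fixed neighbors.

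Different stretches between gates use independent signals, and the signals at gates are never examined. The parts of a lineage before its first gate and after its last gate contain at most $2(n-1)\leqslant n^2$ signals, none of which has yet been examined. This proves (F).

### B. Networks without Gatekeepers

Now every layer has at least two nodes. The curator cannot collapse the past into a single node, because the signal at that node would then escape selection. She will keep two alternatives alive at all times.

Call a set of nodes in one layer *wide* if it has at least two elements and at least two descendants in every later layer. No single node separates a wide set from a later layer. By Menger's theorem and König's infinity lemma [11], a set is therefore wide exactly when two disjoint infinite paths start in it. Every whole layer is wide, and so contains a wide pair.

Call a node a *fork* if its set of successors is wide. This property depends only on the agent. Forks exist: the descendants of any node eventually fill the layers, and its descendant in the last layer where it has only one is a fork.

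Let $(a,b)$ be a wide pair, with disjoint infinite paths $\gamma_a$ and $\gamma_b$. By strong connectivity there is a path $\gamma$ of length less than $n$ from $a$ to a fork. There are two cases.

- If $\gamma$ misses $\gamma_b$, then following $\gamma$ and $\gamma_b$ leads to a pair that contains a fork, and such a pair is wide.
- Otherwise, let $a'$ be the last node of $\gamma$ on $\gamma_a$ before $\gamma$ first meets $\gamma_b$. From $a'$ one can continue along $\gamma_a$, or along $\gamma$ and then $\gamma_b$. These continuations are disjoint, so $a'$ is a fork, and we follow $\gamma_a$ and $\gamma_b$ up to its layer.

**Lemma 3.** *From any wide pair $(a,b)$ there are disjoint paths, of a common length less than $n$, to a wide pair $(a',b')$ in which $a'$ is a fork.*

The curator moves two *tokens*, called the *candidate* and the *rival*, which start on a wide pair at time $0$. A node holding a token is always shown the node from which that token came. The lineage of each token consists of a shared *committed* string followed by the token's own *open* string. All three strings are initially empty.

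In each *round*, the tokens follow the paths of Lemma 3 until the candidate is on a fork. This adds at most $n$ new signals to each open string, counting those at the starting pair. The curator then applies Lemma 1 to the open strings $\mathbf x$ of the candidate and $\mathbf y$ of the rival.

- On "stay", the tokens advance one step to a wide pair and exchange roles.
- On "switch", $\mathbf x$ is appended to the committed string and $\mathbf y$ is discarded. Both tokens move from the fork to a wide pair of its successors, with empty open strings.

Ties are broken by fixed conventions, so the decisions determine the positions of the tokens.

We claim that at the start of every round, given the decisions so far, the three strings are independent, the committed string and the candidate's string have density $1$, and the rival's string has density in $[7/8,17/15]$. This holds initially. If it holds at the start of a round, then at the end of that round

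$$u\in[15/16,\,16/15],\qquad v\in[4/5,\,5/4].$$

Thus $0<1-1/(2u)\leqslant17/32<v$, which is (2). By Lemma 1 the decision is a fair coin, and it is independent of the committed string. After "stay", the open strings are independent, the new candidate's has density $1$, and the new rival's has density $2u-1\in[7/8,17/15]$. After "switch", the newly committed string has density $1$. The claim follows by induction.

A discarded string has density $2v-1\in[3/5,3/2]$, and later decisions do not depend on it. Now fix $t$ and condition on the decisions made by then. The lineage of any node that has held a token is an initial part of a committed string followed by one independent open or discarded string. Its density therefore lies in $[1/2,2]$, since passing to an initial part averages the density.

Finally, a node without a token is shown a neighbor whose lineage has visited a token most recently. This choice depends only on past decisions. For $t\geqslant n^2$, every node at time $t$ is reachable from a token at time $t-n^2$. By induction along such a path, its lineage has visited a token within the last $n^2$ steps. So at all times a lineage consists of a token's lineage, possibly absent, followed by at most $n^2$ signals that are never examined. This proves (F).

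In both constructions, replacing the decisions by coin tosses gives a blind curator. Summing (F) over the decisions gives our main result.

**Theorem 1.** *Let $\mathcal G$ be strongly connected and assume (3). There is a blind curator $\sigma^0$, and for each $\theta^\circ\in\Theta$ a curator $\sigma$, such that for all $\theta$, $i$, $t$ and $x$,*

$$B^{-1}\,\mathbb P^0_\theta\{\boldsymbol\Lambda_{i,t}=x\}\leqslant\mathbb P^\sigma_\theta\{\boldsymbol\Lambda_{i,t}=x\}\leqslant B\,\mathbb P^0_\theta\{\boldsymbol\Lambda_{i,t}=x\},\qquad B=2e^{n^2\varepsilon}.\tag{4}$$

*Here $\mathbb P^\sigma_\theta$ is the law under $\sigma$ in state $\theta$. Under $\mathbb P^0_\theta$ the curator is $\sigma^0$, the gatekeepers' signals are drawn from $\theta$, and all other signals are drawn from $\theta^\circ$.*

There is a matching defense. In the *gatekeeper rule*, gatekeepers apply (1), while the other agents start from $\nu$ and copy the belief they are shown. Whatever the curator does, each belief is then the exact posterior given the signals at the gates of its phase. Its error probability $e_{i,t}$ does not depend on the curator. By the strong law of large numbers, the belief on false states decays almost surely at the exponential rate

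$$R^{\rm gate}(\theta)=\frac1p\min_{\theta'\neq\theta}\sum_{j\in\Gamma}D_{KL}\bigl(\ell_j(\cdot\mid\theta)\,\|\,\ell_j(\cdot\mid\theta')\bigr).$$

Under $\mathbb P^0$, the rest of the lineage is independent of the state and the gate signals, so no guess errs with probability below $e_{i,t}$. Together with (4), this gives:

**Corollary 1.** *Under the assumptions of Theorem 1, there is a curator against which every rule errs with probability at least $e_{i,t}/B$, for all $i$ and $t$. Some rule learns against every curator if and only if $R^{\rm gate}(\theta)>0$ for all $\theta$.*

**Remark 1.** *In a directed circle everyone is a gatekeeper, and $R^{\rm gate}$ is the rate found in [1]. An aperiodic network with $n\geqslant2$ has no gatekeepers, so adding one self-loop to a circle removes them all. When $\Gamma=\varnothing$, (4) says more than that learning fails. Any rule that learns under $\sigma^0$ will, under $\sigma$, guess $\theta^\circ$ with probability tending to one, whatever the true state.*

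**Remark 2.** *The order $1/n$ in (3) cannot be improved. Take two directed paths of $n/2$ agents each, and let both first agents observe both last agents. There are no gatekeepers, and at most $2^{1+2t/n}$ backward walks of length $t$ leave any agent. Give all agents the same likelihoods, with $\ell(s\mid\theta^\circ)=e^\varepsilon\ell(s\mid\theta)$ for some $s$. A lineage consisting only of the signal $s$ has probability at most $2^{1+2t/n}\ell(s\mid\theta)^{t+1}$ under any curator in state $\theta$. Under any blind curator in state $\theta^\circ$, it has probability $\ell(s\mid\theta^\circ)^{t+1}$. So (4) fails for every constant $B$ once $\varepsilon>(2\log2)/n$.*

### C. Generalization to Arbitrary Digraphs

Let $\mathcal G$ be arbitrary. For each strongly connected component $\mathcal C$ that contains a cycle, compute its period $p_{\mathcal C}$ and its gatekeepers $\Gamma_{\mathcal C}$ within the induced subgraph. Let $\Gamma$ be the union of the sets $\Gamma_{\mathcal C}$, and assume (3). For an agent $i$ and states $\theta\neq\theta'$, put

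$$R_i(\theta,\theta')=\min_{\mathcal C}\frac1{p_{\mathcal C}}\sum_{j\in\Gamma_{\mathcal C}}D_{KL}\bigl(\ell_j(\cdot\mid\theta)\,\|\,\ell_j(\cdot\mid\theta')\bigr),$$

where the minimum is over those such components from which $i$ is reachable.

A lineage spends one interval of time in each component that it visits, and at most $n$ steps outside components with cycles. In each phase of $\mathcal C$, the strong law shows that the log-likelihood ratio of the gate signals over any subinterval of $[0,t]$ differs from its mean by $o(t)$, uniformly in the subinterval. So the gatekeeper rule achieves at least the rate $R_i(\theta,\theta')$.

Conversely, the curator can apply Theorem 1 inside a minimizing component and feed agent $i$ along a shortest path from it. By (4), the log-likelihood ratio of the whole lineage then differs by a bounded amount from that of the gate signals in this component.

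**Corollary 2.** *Under (3), the gatekeeper rule satisfies, against every curator and almost surely in state $\theta$,*

$$\liminf_{t\to\infty}\frac1t\log\frac{\boldsymbol\mu_{i,t}(\theta)}{\boldsymbol\mu_{i,t}(\theta')}\geqslant R_i(\theta,\theta').$$

*Against some curator, even the exact posterior given the whole lineage has only this rate. Agent $i$ can be guaranteed to learn if and only if $R_i(\theta,\theta')>0$ for all $\theta\neq\theta'$.*

For the hybrid structures of [1], the only component in the minimum is the root circle.

## V. SIGNALS OF ARBITRARY STRENGTH

We now drop (3). A *lift* of $\mathcal G$ is a finite network in which every agent has a *type* $v\in[n]$, has the likelihoods of $v$, and has exactly one neighbor of each type in $\mathcal N(v)$ and no others. These are the graph fibrations of [12]. An agent who looks upstream in a lift sees the same tree of backward walks as her type does in $\mathcal G$.

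### A. A Guarantee for Bayes' Rule

For states $\theta\neq\theta'$ and $\beta\in[0,1]$, let $H_v(\beta)=\sum_s\ell_v(s\mid\theta)^{1-\beta}\ell_v(s\mid\theta')^\beta$, and define

$$\kappa=\max_{\theta\neq\theta'}\ \min_{\beta\in[0,1]}\ \rho\bigl(\operatorname{diag}(H(\beta))A\bigr).$$

Under (1), the odds of $\theta'$ against $\theta$ are the prior odds times the likelihood ratio along the lineage. Bound the $\beta$-th power of this ratio by its sum over all backward walks. For an agent $i$ of type $v$ in any lift, Markov's inequality gives

$$\mathbb P_\theta\{\boldsymbol\mu_{i,t}(\theta')\geqslant\boldsymbol\mu_{i,t}(\theta)\}\leqslant\Bigl(\frac{\nu(\theta')}{\nu(\theta)}\Bigr)^\beta\bigl[(\operatorname{diag}(H)A)^tH\bigr]_v .\tag{5}$$

So the error probability is at most $\kappa^te^{o(t)}$ against every curator. We show next that no rule has a better guarantee.

### B. Tournaments

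Let $\mathcal G$ be strongly connected, and fix states $\theta,\theta'$ attaining $\kappa$. Write $P_v$ and $Q_v$ for the likelihoods in these states, and put $r_v=\log(Q_v/P_v)$. Constants $c_1,c_2,\ldots$ depend only on $\mathcal G$ and the likelihoods. Since $H_v\leqslant1$, with equality at $\beta=0$ and $\beta=1$, the minimum defining $\kappa$ is attained at some $\beta\in(0,1)$. Also $\kappa\leqslant\rho(A)$.

*A tilted chain:* Let $g>0$ be the right Perron vector of $\operatorname{diag}(H(\beta))A$. Consider the chain that, at $v$, draws a signal from $M_v=P_ve^{\beta r_v}/H_v$ and moves to $u\in\mathcal N(v)$ with probability $q_{vu}=H_vg_u/(\kappa g_v)$. Let $S_k$ be the sum of $r$ over its first $k$ signals.

By the perturbation formula for a simple eigenvalue, the stationary mean of $r$ is the derivative in $\beta$ of the logarithm of the spectral radius, which is zero. The ergodic theorem thus shows that, for each $\eta>0$ and all large $T$,

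$$\max_{k\leqslant T}|S_k|\leqslant\eta T\quad\text{with probability at least }1/2,\text{ from every start}.\tag{6}$$

Let $\tau_k$ be the probability that the chain produces $k$ given types and signals. Let $P^k$ and $Q^k$ be the products of the likelihoods of those signals. The transition probabilities telescope, which gives

$$\max\{\tau_k/P^k,\ \tau_k/Q^k\}\leqslant c_1\kappa^{-k}e^{|S_k|}.\tag{7}$$

*The lift:* Fix integers $T\geqslant K\geqslant0$ and $m\geqslant1$, and let $L=T+K$. Suppose that either $m=1$, or at least $nm$ backward walks of $K+1$ steps leave each $v$. By the pigeonhole principle, we can label the walks of $K+1$ steps by a map $\chi$ into $[m]$ with the following property: for each $v$ there is a type $u(v)$ such that the walks from $v$ to $u(v)$ carry all $m$ labels.

The agents of the lift are the pairs $(j,w)$, where $j\in[m]$ is a *copy* and $w=(w_1,\ldots,w_k)$ is a backward walk with $1\leqslant k\leqslant L$. Such an agent has *depth* $k$ and type $w_k$. Agents of depth $1$ are *roots*. For each $u\in\mathcal N(w_k)$, her neighbor of type $u$ is $(j,wu)$ if $k<L$. If $k=L$, it is the root $(\chi(w_T,\ldots,w_L,u),u)$.

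Time plus depth is constant modulo $L$ along a lineage, so the $L$ residues can be handled separately. For each residue, time splits into *rounds* that visit the depths $L,\ldots,1$ in turn. The initial round may be incomplete, and in it the curator makes fixed choices. At the end of every round she *elects* a copy $J(u)$ for each type $u$, taking $J\equiv1$ after the initial round.

In the next round, every agent $(j,w)$ of depth $T$ has a *feed*. This is a backward path through the depths $T+1,\ldots,L$ to the elected root of type $u(w_T)$. It exists by the choice of $\chi$, and we take the same feeds in all copies. The curator follows the feeds, and shows fixed neighbors to all other agents of depth at least $T$.

*The selection:* A *segment* $x$ of a root lists the $L$ types and signals along a path from that root to depth $T$ and onward along the feed. Let $\tau$ be the law on segments that follows the tilted chain for $T$ entries and draws the remaining signals from the laws $M_v$. We write $\tau_k$ for its marginal on the first $k$ entries.

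In state $\theta$, the *weight* of an agent of depth $T$ is the product of the ratios $M/P$ at her own signal and at the $K$ signals of her feed. An agent of smaller depth and type $v$ has weight

$$W=\frac{M_v(s)}{P_v(s)}\sum_{u\in\mathcal N(v)}q_{vu}W_u,$$

where $s$ is her signal and $W_u$ is the weight of her neighbor of type $u$. She is shown that neighbor with probability proportional to $q_{vu}W_u$, which uses only past signals.

Given the signals, the lineage of a root follows a realized segment $x$ with probability $\tau(x)/(P^L(x)W)$. Here the root's weight $W$ is the sum of $\tau/P^L$ over all realized segments.

Condition on the event that $x$ is realized along its path. The segment $x$ itself contributes $\tau_L(x)/P^L(x)$ to $W$. The paths that share exactly their first $k<T$ agents with $x$ contribute at most $\tau_k(x)/P^k(x)$ in expectation, because each later factor $M/P$ has mean one and the $q_{vu}$ sum to one. By Jensen's inequality, the law $\varphi$ of the selected segment satisfies

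$$\varphi(x)=\tau(x)\,\mathbb E[1/W\mid x]\geqslant\frac{\tau(x)}{\sum_{k=1}^L\tau_k(x)/P^k(x)}.\tag{8}$$

In state $\theta'$ the curator uses $Q$ in place of $P$, and the resulting law $\psi$ satisfies the same bound with $Q^k$. In other states she acts arbitrarily.

Let $b$ be the reciprocal of the smallest likelihood value. Each entry of a segment multiplies $\tau_k/P^k$ and $\tau_k/Q^k$ by at most $b$. Thus (8) gives $\varphi,\psi\geqslant e^{-c_2L}$ on all segments. Combining (6)–(8), for each $\eta>0$ and all large $T$, the overlap of $\varphi$ and $\psi$ is at least

$$\omega_T:=\frac{e^{-2\eta T}}{\max\{1,\kappa^{-T}b^K\}},\tag{9}$$

for every root and every previous election.

### C. Optimality of the Guarantee

Suppose first that $\kappa\leqslant1$. Take $K=0$ and $m=1$, so that there is nothing to elect and the rounds are independent. A lineage at time $t$ consists of at most $t/T$ selected segments and two end pieces of at most $T$ entries each. Its mass function is the product of those of its pieces, and the laws of each end piece have the same support in both states.

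The minimum of two products is at least the product of the minima. Summing over the pieces, earliest first, shows that the laws of the lineage have overlap at least a positive constant times $\omega_T^{t/T}=(\kappa e^{-2\eta})^t$.

Suppose next that $\kappa>1$. Choose $\alpha\in(0,1)$ with $b^\alpha\leqslant\kappa$, choose $\eta$ with $2\eta<\alpha\log\kappa$, and put $K=\lfloor\alpha T\rfloor$. By the Perron–Frobenius theorem, at least $c_3\kappa^K$ backward walks of $K+1$ steps leave each agent. So we may take $m=\lfloor c_3\kappa^K/n\rfloor$.

Now $\omega_T=e^{-2\eta T}$, and $(m-1)\omega_T$ grows exponentially in $T$. For large $T$ we therefore have

$$(1-\omega_T)^{m-1}<e^{-c_2L}.$$

Given the previous election, the selected segments of all roots are independent, and those of the $m$ roots of one type are identically distributed. The curator elects $J(u)$ by Lemma 2, separately for each type. By induction, the entire *record* of elected copies and their segments has exactly the same law in both states.

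Consider an agent at a time in round $R+1$. Her lineage reaches some root at the end of round $R$. From there a feed leads it to a root elected in round $R-1$, and it then passes only through elected segments. So the lineage is a function of three things:

1. The signals of the initial round. Their two laws have positive overlap, and they are independent of the other two items.
2. The record through round $R-1$. It has the same law in both states.
3. All signals, choices and elections from the start of round $R$ to the present.

Given the record, the law of the third item depends only on the state, the last recorded election, and the position within the round. Its laws in the two states share an atom, because all signal values, all tournament choices and the election of copy $1$ have positive probability. There are finitely many such cases, so the overlap of the lineage laws is bounded below uniformly in time. In the earliest rounds the same argument applies with the absent items omitted.

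In either case, we may pass to a strongly connected component of the lift that is closed under taking neighbors. It is again a lift, and the curator can simulate the deleted agents. Together with (5), we have proved the following.

**Theorem 2.** *Let $\mathcal G$ be strongly connected.*

1. *On every lift and against every curator, rule (1) errs with probability at most $\kappa^te^{o(t)}$.*
2. *If $\kappa\leqslant1$, then for every $\delta>0$ there are a strongly connected lift, a curator and a constant $c>0$ such that, under every rule, every agent errs at time $t$ with probability at least $c\,(\kappa e^{-\delta})^t$.*
3. *If $\kappa>1$, then there are a strongly connected lift, a curator and a constant $c>0$ such that, under every rule, every agent errs at every time with probability at least $c$.*

Suppose that all agents have the same likelihoods, and let $C=\min_{\theta\neq\theta'}\max_\beta\{-\log H(\beta)\}$ be their Chernoff information. If nobody has more than $d$ neighbors, then $\kappa\leqslant de^{-C}$. Equality holds for the complete digraph on $d$ agents with self-loops, and in its lifts everybody has exactly $d$ neighbors.

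**Corollary 3.** *For identical agents, the best error exponent that can be guaranteed against all curators on all networks with at most $d$ neighbors per agent is $\max\{C-\log d,0\}$. Rule (1) attains it. If $C<\log d$, then on some such strongly connected network a curator prevents every agent from learning, under every rule.*

**Remark 3.** *For two states and symmetric binary signals of accuracy $z>1/2$, we have $e^{-C}=2\sqrt{z(1-z)}$. With two neighbors per agent, there is thus a network that defeats every rule whenever $z<(2+\sqrt3)/4\approx0.933$.*

## VI. Concluding Remarks

Memoryless learning in a directed circle is safe from curation because every message must pass through every agent at predictable times. With weak signals, this is the only kind of protection that a network can offer. The signals of gatekeepers reach everyone intact, and all other signals can be forged by selection alone. With stronger signals, the quantity $\kappa$ gives the exact worst-case error exponent over lifts, and Bayes' rule attains it.

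Two gaps remain. First, the scale $1/n$ is sharp for forging a prescribed state, but we do not know whether it is sharp for preventing learning. On the network of Remark 2, (5) guarantees learning from symmetric binary signals once their log-likelihood ratios exceed a constant multiple of $n^{-1/2}$, and we have not settled the range between these scales. Second, Theorem 2 concerns the worst lift of a network. For a given network and signals that violate (3), we have not determined the exact boundary of learnability.

## References

[1] M. A. Rahimian and A. Jadbabaie, "Learning without recall in directed circles and rooted trees," *American Control Conference*, 2015; arXiv:1611.08791.

[2] M. A. Rahimian, S. Shahrampour, and A. Jadbabaie, "Learning without recall by random walks on directed graphs," arXiv:1509.04332, 2015.

[3] Y. İnan, M. Kayaalp, E. Telatar, and A. H. Sayed, "Social learning under randomized collaborations," arXiv:2201.10957, 2022.

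[4] L. Su and N. H. Vaidya, "Defending non-Bayesian learning against adversarial attacks," arXiv:1606.08883, 2016.

[5] K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, "Deception in social learning," arXiv:2103.14729, 2021.

[6] A. Di Tillio, M. Ottaviani, and P. N. Sørensen, "Strategic sample selection," *Econometrica*, vol. 89, 2021.

[7] J. D. Biggins, "Chernoff's theorem in the branching random walk," *Journal of Applied Probability*, vol. 14, 1977.

[8] R. Lyons, "A simple path to Biggins' martingale convergence for branching random walk," in *Classical and Modern Branching Processes*. Springer, 1997.

[9] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Transactions on Information Theory*, vol. 62, 2016.

[10] R. A. Brualdi and H. J. Ryser, *Combinatorial Matrix Theory*. Cambridge University Press, 1991.

[11] R. Diestel, *Graph Theory*, 5th ed. Springer, 2017.

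[12] P. Boldi and S. Vigna, "Fibrations of graphs," *Discrete Mathematics*, vol. 243, 2002.
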